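\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{The Minimax Regret of Opportunistic Bandits\\ under Every Load Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an opportunistic bandit, the regret of slot $t$ is multiplied by a load $L_t$. In this paper, we determine the minimax regret for every load sequence. With $K$ arms it equals, up to universal constants,
\[
\max_{n\le T}\ (L_1+\dots+L_n)\,\min\{1,\sqrt{K/n}\}.
\]
The lower bound holds for policies that know all loads in advance. The upper bound is attained, for all load sequences and horizons at once, by one policy that \emph{never looks at the load}, and it extends to loads that react to the past. Thus neither observing nor foreseeing the load is worth more than a constant factor in the worst case. The proof rests on an instance-dependent bound on the regret of each individual slot, free of logarithmic factors. A load-aware variant keeps the minimax guarantee for every sequence and also has the gap-dependent guarantee of AdaUCB, up to a constant. Finally, we show that the conclusion fails for linear bandits, already in the plane.
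\end{abstract}

\section{Introduction}

Opportunistic bandits, introduced by \citet{wu18}, are stochastic multi-armed bandits in which the regret of each slot is multiplied by a load, such as a market price or the traffic in a network. Their algorithm, AdaUCB, moves exploration to slots of low load. For a fixed instance under periodic or i.i.d.\ load, this reduces the coefficient of $\log T$ in the regret, and it removes the logarithm when a fraction of the slots is free. These guarantees contain an additive term that depends on the gaps and on the load distribution, and they do not identify the best possible regret. Two situations show what is missing.

\textbf{Motivating scenario 1: close alternatives.} Competing treatments or network configurations often differ so little that the available trials barely separate them. The additive term then cannot be neglected. What matters is how small the regret can be made uniformly over instances.

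\textbf{Motivating scenario 2: irregular load.} Traffic may grow after a launch, fade with the age of a product, or arrive in a few bursts. It may be reported only after the fact, and it may respond to the quality of earlier service. There is then no load distribution from which to choose thresholds.

\textbf{Opportunistic bandits under arbitrary load.} We therefore ask three questions. 1) What is the minimax regret of a given load sequence? 2) Can one policy attain it for all sequences? 3) How much is it worth to see the current load, or all future loads?

Particular sequences give classical problems. Constant load is cumulative regret, with minimax rate $\sqrt{KT}$ \citep{auer02,audibert09}. Load in the last slot only is simple regret \citep{evendar06,zhao23}. Slots of zero load are a form of free exploration \citep{degenne18,hou26}. General weight sequences have been treated in the Bayesian setting \citep{berry85} and for adversarial rewards \citep{bistritz22}, where the bounds involve $\sum_tL_t^2$. \citet{guo19} extend AdaUCB to linear contextual bandits. To our knowledge, the minimax regret of a stochastic bandit under a general sequence was not known.

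The closest tools are last-iterate guarantees. \citet{liu24} show that, with probability $1-\delta$, phased elimination plays in every slot an arm of gap $O(\sqrt{K\log(\delta^{-1}K\log(t+1))/t})$. \citet{zhan25} show that the expected regret of Tsallis-INF in slot $t$ is $O(K^5\Delta_{\min}^{-8}\log^4(2K)/t)$. Summing a worst-case bound of this kind against the load cannot answer our questions, even if all its logarithms are removed. For $L_t=t^{-1/2}$, the ideal per-slot bound $\sqrt{K/t}$ sums to about $\sqrt K\log T$, whereas we prove that the minimax regret is $\Theta(\sqrt K)$ at every horizon $T\ge K$.

\textbf{Contributions.} We answer all three questions up to universal constants (Theorem~\ref{thm:main}). The minimax regret is the expression in the abstract. It is attained by Paced Knockout (PacedKO), a policy that uses neither the load nor the horizon. In particular, the worst-case regret can be kept bounded if and only if the cumulative load is $O(\sqrt n)$.

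The main technical result, Theorem~\ref{thm:slot}, bounds the regret of PacedKO in slot $t$ by a constant times an explicit function $\psi(t)$ of the gaps. This function is at most $\sqrt{K/t}$ and at most $t^{-1}\sum_{k:\Delta_k>0}1/\Delta_k$. It also satisfies $\int_0^\infty\psi(t)t^{-1/2}dt\le4\sqrt K$, which says that no instance is worst-case hard at more than a bounded number of time scales.

We then identify where load information does help. The gap-dependent gain of AdaUCB can be added at a constant-factor cost in the worst case (Theorem~\ref{thm:aware}). In linear bandits, observing the load can improve even the worst case by an unbounded factor (Proposition~\ref{prop:linear}).

\section{System Model}

We use the model of \citet{wu18}, without restrictions on the load. There are $K\ge2$ arms. The nominal rewards $X_{k,t}\in[0,1]$ are independent across arms and i.i.d.\ over slots, with means $u_k$. An \emph{instance} is a choice of the $K$ reward distributions. In the analysis arm 1 is optimal and $\Delta_k=u_1-u_k$; ties are allowed. In slot $t$ the agent pulls an arm $a_t$, observes $X_{a_t,t}$, and earns $L_tX_{a_t,t}$, where $L_t\ge0$. The regret of a policy $\Gamma$ is
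\[
R_\Gamma(T)=\E\sum_{t=1}^TL_t\Delta_{a_t}.
\]

A policy is \emph{load-blind} if it does not use the loads, \emph{load-aware} if it sees $L_t$ before choosing $a_t$, and \emph{clairvoyant} if it knows $T$ and $L_1,\dots,L_T$ from the start. Policies may randomize.

The load is \emph{exogenous} if it has finite means and is independent of the rewards and of the policy's random numbers. This covers every deterministic sequence. More generally, the load is \emph{adaptive} if $L_t$ may depend on everything that happens before $a_t$ is drawn, including the internal state of the policy. Let $\mathcal F_t$ consist of this information together with $L_t$. The \emph{per-slot regret} is
\[
r_t=\E[\Delta_{a_t}\mid\mathcal F_t],\qquad\text{so that}\qquad R_\Gamma(T)=\E\sum_{t=1}^TL_tr_t .
\]
For a load sequence $L$, define
\begin{equation}\label{eq:Phi}
W_n=\sum_{t=1}^nL_t,\qquad \Phi_T(L)=\max_{1\le n\le T}W_n\min\{1,\sqrt{K/n}\}.
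\end{equation}
We write $\E L$ for the sequence $(\E L_t)_t$ and $\|X\|_p=(\E|X|^p)^{1/p}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Paced Knockout}\label{sec:alg}

A load-blind policy must be ready for a large load in any slot, so it cannot explore in bursts. PacedKO keeps an \emph{incumbent} arm and mixes all exploration into the play of that arm at a steady rate.

\textbf{Paced sampling.} As in \citet{agrawal12}, each observed reward $X$ is converted into a success with probability $X$ and a failure otherwise. An \emph{item} is a pair $(k,q)$ of an arm and a real quota $q\ge1$; several items may share an arm. The routine \textsc{Sample} takes a list of items and an integer duration $D$ that is at least their total quota. In each of $D$ slots, independently, it selects item $(k,q)$ with probability $q/D$ and pulls arm $k$. With the remaining probability it selects no item and pulls the incumbent. The \emph{score} of an item is its number of successes divided by its quota.

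The number $S$ of successes of item $(k,q)$ is binomial with mean $qu_k\le q$. Bernstein's inequality gives $\P\{|S-qu_k|\ge x\sqrt q\}\le2e^{-x^2/(2+x)}$. Hence there is a universal constant $B\ge1$ such that, conditionally on everything before the call,
\begin{equation}\label{eq:score}
\|\text{score of }(k,q)-u_k\|_{16}\le B/\sqrt q .
\end{equation}
We fix $\Lambda=4^{19}B^2$. No attempt is made to optimize constants.

\begin{algorithm}[ht]
\caption{PacedKO}\label{alg:pko}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $s_{0,k}=1$ for all $k$; $n_{-1}=0$; $c_0$ is a uniformly random arm.
\FOR{epoch $j=0,1,2,\dots$, with incumbent $c_j$ throughout}
\STATE Set $H_j=4^j+\sum_ks_{j,k}$ and $n_j=2n_{j-1}+H_j$.
\STATE Let $M_j$ be the smallest power of two with $M_j\ge\Lambda^3(1+16^{-j}\sum_ks_{j,k}^2)$.
\STATE Form a \emph{field} of $M_j$ contestants: $c_j$ and $M_j-1$ independent draws of an arm $k$ with probability proportional to $s_{j,k}^2$. Place them in a single-elimination bracket.
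\FOR{knockout round $i=0,\dots,\log_2M_j-1$}
\STATE Run \textsc{Sample} for $\lceil2\Lambda^3n_j2^{-i/4}\rceil$ slots, with one item of quota $4^j2^{i/2}$ for each remaining contestant.
\STATE In each match, advance the higher score, breaking ties by a fair coin.
\ENDFOR
\STATE Let $c_{j+1}$ be the arm of the winner.
\STATE \emph{Test:} run \textsc{Sample} for $\lceil n_j\rceil$ slots, with the reference item $(c_j,4^j)$ and the items $(k,s_{j,k})$, $1\le k\le K$.
\STATE Let $\hat\Delta_{j,k}$ be the reference score minus the score of item $k$, clipped to $[0,1]$. Update
\begin{equation}\label{eq:update}
\frac1{s_{j+1,k}}=4^{-(j+1)}+\frac1\Lambda\Big(\frac1{s_{j,k}}+\hat\Delta_{j,k}^2\Big).
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Epoch $j$ of Algorithm~\ref{alg:pko} works at precision $2^{-j}$. The quota $s_{j,k}$ tracks $(2^{-j}+\Delta_k)^{-2}$, an inverse-square rule like that of Tsallis-INF \citep{zimmert21}. No arm is ever eliminated, so a poor estimate is repaired in later epochs. The knockout selects a good incumbent without a union bound over the arms. Knockouts with growing sample sizes go back to \citet{feige94} and \citet{falahatgar17}; here their late rounds are also slowed down so that few contestants cannot take a large share of the slots.

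Since $\Lambda\ge4$, induction on \eqref{eq:update} gives
\begin{equation}\label{eq:basic}
1\le s_{j,k}\le4^j,\quad s_{j+1,k}\le\Lambda s_{j,k},\quad 2n_j\le n_{j+1}\le2\Lambda n_j,\quad 4^jM_j\le2\Lambda^3H_j .
\end{equation}
Round $i$ has total quota $4^jM_j2^{-i/2}$, the test has total quota $H_j$, and $H_j\le n_j$. So every call to \textsc{Sample} is valid. Epoch $j$ lasts between $n_j$ and $Cn_j$ slots.

\section{Regret Analysis}

We begin with the lower bound in Sec.~\ref{sec:lower}. We bound the regret of PacedKO slot by slot in Sec.~\ref{sec:slot}, and deduce the minimax theorem in Sec.~\ref{sec:main}. Sec.~\ref{sec:aware} adds load-awareness. Every proof that is sketched here is given in full in the appendices.

\subsection{Lower Bound under Known Load}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every exogenous load, every $T$ and every clairvoyant policy $\Gamma$, there is a Bernoulli instance with $R_\Gamma(T)\ge\Phi_T(\E L)/24$.
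\end{theorem}

\textit{Sketch of Proof:} We apply the construction of \citet{auer02} to each slot separately. An arm that is better by $\frac16\min\{1,\sqrt{K/n}\}$ is missed with probability at least $1/4$ in each of the first $n$ slots. See Appendix~\ref{app:lower}.

\subsection{PacedKO in Individual Slots}\label{sec:slot}

Assume that some gap is positive, since otherwise there is no regret. For $\epsilon>0$ let
\[
N(\epsilon)=\sum_{k=1}^K\frac1{\epsilon(\epsilon+\Delta_k)},\qquad g(\epsilon)=\sum_{k=1}^K\frac{\Delta_k}{(\epsilon+\Delta_k)^2}.
\]
The function $N$ is a decreasing bijection of $(0,\infty)$. We define the \emph{regret profile} of the instance by
\begin{equation}\label{eq:psi}
\psi(t)=\frac{g(N^{-1}(t))}{t},\qquad t>0 .
\end{equation}
One may read $N(\epsilon)$ as the time at which precision $\epsilon$ is reached. The quantity $f(\epsilon)=\epsilon^2N(\epsilon)\in[1,K]$ is, within a factor of two, the effective number of arms of \citet{lattimore16,lattimore18}.

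\begin{lemma}\label{lem:profile}
The function $\psi(t)$ is nonincreasing, $t\psi(t)$ is nondecreasing, and
\[
\psi(t)\le\min\Big\{\sqrt{\frac Kt},\ \frac1t\sum_{k:\Delta_k>0}\frac1{\Delta_k}\Big\},\qquad\int_0^\infty\frac{\psi(t)}{\sqrt t}\,dt\le4\sqrt K .
\]
Consequently, $\sum_i\sqrt{t_i}\,\psi(t_i)\le8\sqrt K$ whenever $t_{i+1}\ge2t_i>0$ for all $i$.
\end{lemma}

\textit{Sketch of Proof:} We have $g=f'$. After the substitution $t=N(\epsilon)$, the integral is at most four times the total increase of $\sqrt f$.

We now turn to the algorithm. Let $\mathcal G_j$ be its history at the start of epoch $j$, before the field is drawn. Put
\[
\sigma_{j,k}=(2^{-j}+\Delta_k)^{-2},\qquad N_j=N(2^{-j}).
\]
The winner of a knockout is nearly as good as the best contestant, and in expectation it is no worse than a random one. We need both facts.

\begin{lemma}\label{lem:ko}
Condition on $\mathcal G_j$ and on the field of epoch $j$. Let $S_{j,i}$ be the sum of the gaps of the contestants left after $i$ rounds. Then:\\
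1) $\E S_{j,i}\le2^{-i}S_{j,0}$;\\
2) $\Delta_{c_{j+1}}$ exceeds the smallest gap in the field by at most $2^{-j}\zeta_j$, where $\zeta_j\ge0$ and $\|\zeta_j\|_{16}\le13B$.
\end{lemma}

Next we show that the quotas and the incumbent stay at the intended scale.

\begin{lemma}\label{lem:track}
For all $j$ and $k$:\\
1) $\|\sigma_{j,k}/s_{j,k}\|_8\le2$;\qquad 2) $\|2^j\Delta_{c_j}\|_{16}\le C$;\qquad 3) $\|s_{j,k}/\sigma_{j,k}\|_8\le C$.
\end{lemma}

\textit{Sketch of Proof:} The update \eqref{eq:update} contracts the moments of $1/s_{j,k}$, whatever the incumbent is. The best arm therefore enters the field with high probability, which contracts the moments of the incumbent's gap. A good incumbent, in turn, exposes the arms with large gaps.

Epoch lengths are random. To pass from epochs to slots, we weight each epoch by
\[
\omega_j=(n_j/N_j)^2+N_j/n_j\ge1 .
\]

\begin{lemma}\label{lem:epoch}
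Let $\bar r_j$ be the largest value of $r_t$ in epoch $j$. Then $\E[\omega_j\bar r_j]\le C\psi(N_j)$.
\end{lemma}

These lemmas yield the per-slot bound.

\begin{theorem}\label{thm:slot}
For every instance and every integer $t\ge1$, PacedKO satisfies
\[
\E\max_{t\le\tau<2t}r_\tau\le C\psi(t).
\]
\end{theorem}

\textit{Sketch of Proof:} Epoch $j\ge1$ meets $[t,2t)$ only if $n_j$ is of order $t$. If $N_j$ is far from $t$, this makes $\omega_j$ large. By Lemma~\ref{lem:epoch}, the contributions of the epochs decay geometrically on both sides of $N_j\approx t$. See Appendix~\ref{app:slot}.

\textit{Remark 1:} The shape of $\psi$ matters, and not only its two upper bounds in Lemma~\ref{lem:profile}. With two arms at a small gap $\Delta$, the profile is of order $\Delta$ until time $\Delta^{-2}$ and of order $1/(t\Delta)$ afterwards. It comes close to $t^{-1/2}$ only around $t=\Delta^{-2}$. With many arms the gaps can occupy many scales, and Lemma~\ref{lem:profile} shows that these scales share a total budget of order $\sqrt K$.

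\subsection{PacedKO under Arbitrary Load}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
1) For every instance there is a random variable $V$, determined by the run of PacedKO, such that $\E V\le C$ and
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^TL_tr_t\le V\,\Phi_T(L)
\end{equation}
simultaneously for all $T$ and all nonnegative sequences $L$. In particular, under an adaptive load with $\Phi_T(L)\le b$ almost surely, the regret is at most $Cb$.\\
2) For every $K\ge2$, every exogenous load and every $T$,
\[
\frac{\Phi_T(\E L)}{24}\ \le\ \inf_{\Gamma\text{ clairvoyant}}\ \sup_{\text{instances}}R_\Gamma(T)\ \le\ \sup_{\text{instances}}R_{\mathrm{PacedKO}}(T)\ \le\ C\,\Phi_T(\E L).
\]
\end{theorem}

\begin{proof}
Let $t_i=2^iK$ for $i\ge0$, and set
\[
V=1+\sum_{i\ge0}\sqrt{2t_i/K}\ \max_{t_i\le\tau<2t_i}r_\tau .
\]
Consider the slots up to $T$. By \eqref{eq:Phi}, those before $K$ carry total load at most $\Phi_T(L)$, and those in $[t_i,2t_i)$ carry total load at most $\Phi_T(L)\sqrt{2t_i/K}$. Since $r_t\le1$, this proves \eqref{eq:pathwise}. Theorem~\ref{thm:slot} and Lemma~\ref{lem:profile} give
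\[
\E V\le1+\frac C{\sqrt K}\sum_i\sqrt{t_i}\,\psi(t_i)\le C .
\]
The law of the run does not depend on the load, so the claim for adaptive loads follows by taking expectations.

An exogenous load is independent of the run. The regret then equals $\E\sum_t(\E L_t)r_t$, and we apply \eqref{eq:pathwise} to the sequence $\E L$. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}
Under an exogenous load, the regret can be bounded uniformly over all instances and horizons if and only if $\E W_n=O(\sqrt n)$.
\end{corollary}

\textit{Remark 2:} Taking a unit load in one slot in \eqref{eq:pathwise} gives $\E\sup_t r_t\sqrt{t/K}\le C$. Neither $\log K$ nor an iterated logarithm appears. This bound concerns the conditional mean of the gap, whereas \citet{liu24} bound the realized gap with high probability.

\textit{Remark 3:} Randomization is necessary. No deterministic load-aware policy, and hence no tuning of AdaUCB, has regret $O(\Phi_T(L))$ for all sequences and horizons. To see this, take $K=2$ and $L_t=2^t$. Then $\Phi_T(L)\le L_T\sqrt{8/T}$, so such a policy would have $\E\Delta_{a_T}\to0$ on every instance. With constant rewards $1/2$ and $0$ its trajectory is deterministic, so it pulls the second arm only finitely many times, say $m$. Replace that arm by a Bernoulli$(3/4)$ arm. The same trajectory now occurs with probability $4^{-m}$, so $\E\Delta_{a_T}\not\to0$.

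\subsection{PacedKO under Observed Load}\label{sec:aware}

Theorem~\ref{thm:main} does not conflict with the gains of \citet{wu18}, which concern a fixed instance as $T\to\infty$. One policy can have both guarantees.

\textbf{L-PacedKO.} Fix a threshold $l\ge0$. Call slot $t\ge2$ \emph{cheap} if
\[
L_t\le b_t:=\min\{l,\ 2W_{t-1}/(t-1)\}.
\]
In each epoch, insert a waiting period of $\lceil n_j\rceil$ slots between the knockout and the test. During this period, go through the arms in increasing order of quota, and use the cheap slots to pull each arm $k$ exactly $\lceil s_{j,k}\rceil$ times, as far as time permits. We call these pulls \emph{early}. All other slots of the period go to the incumbent. An arm whose early pulls are completed takes their success frequency as its score, and its item is omitted from the test.

\begin{theorem}\label{thm:aware}
For every $l\ge0$ and every instance, L-PacedKO has the following guarantees.\\
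1) For every deterministic load sequence and every $T$, its regret is at most $C\Phi_T(L)$.\\
2) If the load is exogenous and i.i.d.\ in $[0,1]$, with $\P\{L_1\le l\}>0$, then its regret is at most
\[
C\,\E[L_1\mid L_1\le l]\,\log T\sum_{k:\Delta_k>0}\frac1{\Delta_k}+O(1),
\]
where the last term is bounded in $T$. In particular, with $l=0$ the regret is bounded whenever $\P\{L_1=0\}>0$.
\end{theorem}

\textit{Sketch of Proof:} The second term in $b_t$ makes early pulls affordable under every sequence. On a fixed instance, the incumbent and the knockouts have finite total regret. The logarithm comes only from the tests, and these eventually move to cheap slots. See Appendix~\ref{app:aware}.

\textit{Remark 4:} Up to the universal constant, Part 2 is the bound of Theorem 3 of \citet{wu18}, and the threshold rule is theirs. What is new is that it holds together with Part 1.

\section{Examples}

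\textbf{Independent arms.} The table evaluates Theorem~\ref{thm:main} for several loads, with $T\ge K$. The same policy attains every row.

\begin{center}
\begin{tabular}{ll}
\toprule
Load & Order of the minimax regret\\
\midrule
Any exogenous load with constant mean $\bar L$ & $\bar L\sqrt{KT}$\\
Unit load in slot $T$ only & $\sqrt{K/T}$\\
$m$ free slots, then unit load & $(T-m)\sqrt{K/T}$\\
$L_t=\gamma^{t-1}$, with $K\le(1-\gamma)^{-1}\le T$ & $\sqrt{K/(1-\gamma)}$\\
$L_t=t^{-1/2}$ & $\sqrt K$\\
\bottomrule
\end{tabular}
\end{center}

The first row includes all i.i.d.\ loads. For these, the worst-case regret depends only on the mean, however large the fluctuations are.

\textbf{Linearly related arms.} Theorem~\ref{thm:main} is not a general property of problems with $\sqrt T$ regret. Let the arms be the unit vectors $x\in\mathbb R^2$, with nominal reward $\langle\vartheta,x\rangle$ plus standard Gaussian noise. Write $|\vartheta|$ for the Euclidean norm. Consider two loads: one equals $t^{-1/2}$ in odd slots and vanishes in even slots, and the other has the parities exchanged.

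\begin{proposition}\label{prop:linear}
Some load-aware policy has regret at most $C(1+|\vartheta|)$ under both loads, for all $\vartheta$ and $T$. For every load-blind policy and every $T\ge5$, there is a $\vartheta$ for which the regret under one of the two loads is at least $c(1+|\vartheta|)\log T$.
\end{proposition}

The proof is in Appendix~\ref{app:linear}. On the circle, exploration stays costly at all time scales, so its timing matters.

\section{Conclusions and Future Work}

We have determined the minimax regret of $K$-armed opportunistic bandits for every load sequence, up to universal constants. A single load-blind policy attains it, and a load-aware variant also keeps the gap-dependent benefit of exploring at low load.

Our constants are very large, and PacedKO serves to establish what is achievable; we have not evaluated it empirically. It would be useful to know whether a standard algorithm such as Tsallis-INF satisfies Theorem~\ref{thm:slot}. The exact constant factor gained by foresight is also open. Finally, Proposition~\ref{prop:linear} shows that structured bandits need a different answer, in which load information has unbounded value.

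\appendix
\section*{Appendices}

\section{Lower Bound under Known Load}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $n\le T$ and let $\delta=\frac16\min\{1,\sqrt{K/n}\}$. Condition on the load sequence. Under $\P_0$ all arms are Bernoulli$(1/2)$. Under $\P_k$ arm $k$ is instead Bernoulli$(1/2+\delta)$.

Let $m_k$ be the expected number of pulls of arm $k$ in the first $n$ slots under $\P_0$. By the chain rule, the divergence $\mathrm{KL}(\P_0\|\P_k)$ over these slots is $-\frac12m_k\log(1-4\delta^2)\le4\delta^2m_k$. For each $t\le n$, Pinsker's inequality and $\sum_km_k=n$ give
\[
\frac1K\sum_k\P_k\{a_t=k\}\le\frac1K+\frac1K\sum_k\delta\sqrt{2m_k}\le\frac12+\delta\sqrt{\frac{2n}K}\le\frac34 .
\]
The conditional regret, averaged over the $K$ instances, is therefore at least $\delta W_n/4$. The instances do not depend on the realized load, so one of them has regret at least $\delta\,\E W_n/4$. Maximizing over $n$ proves the theorem.\qed

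\section{PacedKO in Individual Slots}\label{app:slot}

\subsection{Proof of Lemma~\ref{lem:profile}}

Let $h(\epsilon)=\sum_k(\epsilon+\Delta_k)^{-2}$. Termwise, $N=h+g/\epsilon$. Hence, for $t=N(\epsilon)$,
\begin{equation}\label{eq:harmonic}
\frac1{\psi(t)}=\frac{h(\epsilon)}{g(\epsilon)}+\frac1\epsilon .
\end{equation}
The ratio $g/h$ is the average of the gaps with weights $(\epsilon+\Delta_k)^{-2}$. Raising $\epsilon$ to $\epsilon'$ multiplies these weights by $((\epsilon+\Delta_k)/(\epsilon'+\Delta_k))^2$, which increases with $\Delta_k$. By Chebyshev's sum inequality, $g/h$ is nondecreasing in $\epsilon$. So $\psi$ is nonincreasing in $t$. Also, $t\psi(t)=g(\epsilon)$ is nondecreasing in $t$ and at most $\sum_{k:\Delta_k>0}1/\Delta_k$.

The function $f(\epsilon)=\epsilon^2N(\epsilon)=\sum_k\epsilon/(\epsilon+\Delta_k)$ satisfies $f'=g$ and $0\le\epsilon f'\le f\le K$. For $t=N(\epsilon)$ we obtain
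\[
\sqrt t\,\psi(t)=\frac{\epsilon f'(\epsilon)}{\sqrt{f(\epsilon)}}\le\sqrt K,\qquad\Big|\frac{d\log t}{d\log\epsilon}\Big|=2-\frac{\epsilon f'(\epsilon)}{f(\epsilon)}\le2 .
\]
Therefore
\[
\int_0^\infty\sqrt t\,\psi(t)\,\frac{dt}t\le2\int_0^\infty\frac{f'(\epsilon)}{\sqrt{f(\epsilon)}}\,d\epsilon\le4\sqrt K .
\]
Finally, monotonicity gives $\sqrt{t_i}\,\psi(t_i)\le2\int_{t_i/2}^{t_i}\psi(t)t^{-1/2}dt$, and the intervals $(t_i/2,t_i]$ are disjoint.\qed

\subsection{Proof of Lemma~\ref{lem:ko}}

\textbf{1) Average gap.} Consider a match between contestants with means $u\ge u'$. If $u=u'$, they have the same gap. Otherwise, their success counts are two coordinates of a multinomial vector, and their quotas are equal. Given that the counts sum to $m$, the first is binomial with parameters $m$ and $u/(u+u')>1/2$. So the better contestant advances with probability at least $1/2$. In either case the expected gap of the winner is at most half the sum of the two gaps. Summing over matches and iterating over rounds proves Part 1.

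\textbf{2) Best gap.} Follow the path in the bracket from a best contestant to the final. In each match on this path, the winner's gap exceeds the gap of either participant by at most the sum of their two absolute score errors. The participants of round $i$ are determined before that round is sampled. By \eqref{eq:score}, this sum has $16$-norm at most $2B\,2^{-j}2^{-i/4}$. Let $2^{-j}\zeta_j$ be the total of these sums along the path. Minkowski's inequality gives $\|\zeta_j\|_{16}\le2B\sum_{i\ge0}2^{-i/4}\le13B$.\qed

\subsection{Proof of Lemma~\ref{lem:track}}

Write $v_{j,k}=1/s_{j,k}$. Define $\xi_{j,k}$ so that $\xi_{j,k}\sqrt{v_{j,k}}$ is the sum of the absolute score errors of the reference item and of item $k$ in the test of epoch $j$. Since $s_{j,k}\le4^j$, \eqref{eq:score} gives $\|\xi_{j,k}\|_{16}\le2B$, conditionally on everything up to the end of the knockout.

Clipping is 1-Lipschitz, and the clipped value of $u_{c_j}-u_k$ lies between $\Delta_k-\Delta_{c_j}$ and $\Delta_k$. Thus
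\begin{equation}\label{eq:hat}
\Delta_k-\Delta_{c_j}-\xi_{j,k}\sqrt{v_{j,k}}\ \le\ \hat\Delta_{j,k}\ \le\ \Delta_k+\xi_{j,k}\sqrt{v_{j,k}} .
\end{equation}

\textbf{1) Lower bound on the quotas.} We show by induction that $\|v_{j,k}\|_8\le2/\sigma_{j,k}$. This is clear for $j=0$. By \eqref{eq:update} and \eqref{eq:hat},
\[
v_{j+1,k}\le4^{-(j+1)}+\frac{(1+2\xi_{j,k}^2)v_{j,k}+2\Delta_k^2}\Lambda .
\]
The induction hypothesis gives $\|v_{j,k}\|_8\le8/\sigma_{j+1,k}$. Conditioning on $\mathcal G_j$ to bound the factor $1+2\xi_{j,k}^2$, we get
\[
\sigma_{j+1,k}\|v_{j+1,k}\|_8\le1+\frac{8(1+8B^2)+2}\Lambda\le2 .
\]

\textbf{2) The incumbent.} Let $Z_j=2^j\Delta_{c_j}$ and $Y_j=4^jv_{j,1}$. Then $Y_j\ge1$, and $\E Y_j\le2$ by Part 1. Let $\mathcal M_j$ be the event that none of the $M_j-1$ draws is arm 1. The conditional expected number of draws of arm 1 is at least $\Lambda^316^{-j}s_{j,1}^2=\Lambda^3/Y_j^2$. Using $e^{-x}\le x^{-1/2}$,
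\[
\pi_j:=\P\{\mathcal M_j\mid\mathcal G_j\}\le\exp(-\Lambda^3/Y_j^2)\le Y_j/\Lambda .
\]
The field always contains $c_j$, so Lemma~\ref{lem:ko} gives
\[
Z_{j+1}\le2Z_j\mathbf 1(\mathcal M_j)+2\zeta_j .
\]
Since $\Delta_1=0$, \eqref{eq:update} and \eqref{eq:hat} give $Y_{j+1}\le1+4(1+\xi_{j,1}^2)Y_j/\Lambda$. Hence the conditional mean of $Y_{j+1}$ at the end of the knockout, when $Z_{j+1}$ is already determined, is at most $1+\beta Y_j$, where $\beta=20B^2/\Lambda$. Also $\pi_j(1+\beta Y_j)\le(\Lambda^{-1}+\beta)Y_j$. Therefore
\begin{align*}
\E[Z_{j+1}^{16}Y_{j+1}\mid\mathcal G_j]&\le4^{16}\big(Z_j^{16}\pi_j+(13B)^{16}\big)(1+\beta Y_j)\\
&\le4^{16}\frac{21B^2}\Lambda Z_j^{16}Y_j+CY_j\ \le\ \tfrac12Z_j^{16}Y_j+CY_j .
\end{align*}
As $Z_0^{16}Y_0\le1$, induction gives $\E Z_j^{16}\le\E[Z_j^{16}Y_j]\le C$.

\textbf{3) Upper bound on the quotas.} For $j=0$ the ratio is at most 4. By \eqref{eq:update},
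\[
2^{-(j+1)}\sqrt{s_{j+1,k}}\le1,\qquad\hat\Delta_{j,k}\sqrt{s_{j+1,k}}\le\sqrt\Lambda,\qquad\sqrt{v_{j,k}s_{j+1,k}}\le\sqrt\Lambda .
\]
The left inequality of \eqref{eq:hat} then yields
\[
\sqrt{s_{j+1,k}/\sigma_{j+1,k}}=(2^{-(j+1)}+\Delta_k)\sqrt{s_{j+1,k}}\le1+2Z_j+\sqrt\Lambda\,(1+\xi_{j,k}).
\]
By Part 2, the right side has $16$-norm at most $C$.\qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

Write $g_j=g(2^{-j})$, $h_j=h(2^{-j})$ and $x_j=n_j/N_j$, so that $\psi(N_j)=g_j/N_j$ and $\omega_j=x_j^2+x_j^{-1}$. Define
\[
G_j=\sum_k\Delta_ks_{j,k},\qquad P_j=\frac{\sum_k\Delta_ks_{j,k}^2}{\sum_ks_{j,k}^2},\qquad\theta_j=\frac{\sum_k\Delta_k\sigma_{j,k}^2}{\sum_k\sigma_{j,k}^2}.
\]
Thus $P_j$ is the conditional mean gap of a draw into the field. We will use
\begin{equation}\label{eq:det}
2N_j\le N_{j+1}\le4N_j,\qquad\theta_j\le16\,\theta_{j+1},\qquad\theta_j\le g_j/h_j .
\end{equation}
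The first is termwise. The second follows from $\sigma_{j,k}\le\sigma_{j+1,k}\le4\sigma_{j,k}$. The third is Chebyshev's sum inequality, since $\sigma_{j,k}$ decreases with $\Delta_k$.

\textbf{1) Moments of sums.} Take finitely many constants $a_{i,k}\ge0$, not all zero, and $m\in\{1,2\}$. Let $A=\sum a_{i,k}s_{i,k}^m$ and $\bar A=\sum a_{i,k}\sigma_{i,k}^m$. With weights $a_{i,k}\sigma_{i,k}^m/\bar A$, the ratio $A/\bar A$ is the average of $(s_{i,k}/\sigma_{i,k})^m$. By Jensen's inequality, $\bar A/A$ is at most the average of $(\sigma_{i,k}/s_{i,k})^m$. Lemma~\ref{lem:track} and Minkowski's inequality give
\[
\|A/\bar A\|_{8/m}\le C,\qquad\|\bar A/A\|_{8/m}\le C .
\]

To treat $n_j$, take $A=\sum_{i\le j}2^{j-i}\sum_ks_{i,k}$, so that $\bar A=\sum_{i\le j}2^{j-i}h_i$. Since $4^i=\sigma_{i,1}\le h_i$, we have $A\le n_j\le A+\bar A$. Moreover, $h_0\le N_0\le2h_0$, and for $i\ge1$,
\[
N_i-2N_{i-1}=\sum_k\frac1{(2^{-i}+\Delta_k)(2^{1-i}+\Delta_k)}\in[h_i/2,\ h_i].
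\]
So $\bar A/2\le N_j\le2\bar A$. Applying the same bounds to $H_j$, to $G_j$, and to the numerator and denominator of $P_j$, we obtain
\begin{equation}\label{eq:moments}
\|x_j\|_8+\|x_j^{-1}\|_8+\|H_j/h_j\|_8+\|G_j/g_j\|_8+\|P_j/\theta_j\|_2\le C .
\end{equation}
In particular, $\|\omega_j\|_2\le C$.

\textbf{2) Regret of the incumbent.} Let $U_j=\E[\omega_j\Delta_{c_j}]$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:track} give $U_j\le C2^{-j}$.

For a second bound, average Part 1 of Lemma~\ref{lem:ko} over the field:
\begin{equation}\label{eq:S}
\E[S_{j,i}\mid\mathcal G_j]\le2^{-i}(\Delta_{c_j}+M_jP_j).
\end{equation}
At $i=\log_2M_j$, this gives $\E[\Delta_{c_{j+1}}\mid\mathcal G_j]\le\Lambda^{-3}\Delta_{c_j}+P_j$. By \eqref{eq:basic} and \eqref{eq:det}, $x_{j+1}/x_j\in[1/2,\Lambda]$, so $\omega_{j+1}\le\Lambda^2\omega_j$. Since $\omega_j$ is $\mathcal G_j$-measurable,
\[
U_{j+1}\le\Lambda^{-1}U_j+\Lambda^2\E[\omega_jP_j]\le\Lambda^{-1}U_j+C\theta_j .
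\]
By \eqref{eq:det} and $\Lambda\ge32$, it follows that $U_{j+1}/\theta_{j+1}\le\frac12U_j/\theta_j+C$. Initially $x_0\in[1,3]$ and $\E\Delta_{c_0}=K^{-1}\sum_k\Delta_k\le16\theta_0$. We conclude that
\begin{equation}\label{eq:U}
U_j\le C\min\{2^{-j},\theta_j\}.
\end{equation}

\textbf{3) Regret of exploration.} During the test, $r_t\le\Delta_{c_j}+G_j/n_j$. In knockout round $i$, each contestant is selected with probability at most $4^j2^{3i/4}/(2\Lambda^3n_j)$. So throughout the knockout,
\[
r_t\le\Delta_{c_j}+Q_j,\qquad Q_j:=\frac{4^j}{2\Lambda^3n_j}\sum_{i<\log_2M_j}2^{3i/4}S_{j,i}.
\]
By \eqref{eq:S}, \eqref{eq:basic}, $4^j\le n_j$ and $\sum_i2^{-i/4}\le7$,
\[
\E[Q_j\mid\mathcal G_j]\le7\big(\Delta_{c_j}+H_jP_j/n_j\big).
\]
Now $\omega_j/n_j=(x_j+x_j^{-2})/N_j$, and $\|x_j+x_j^{-2}\|_4\le C$. H\"older's inequality and \eqref{eq:moments} give
\[
\E[\omega_jH_jP_j/n_j]\le C\theta_jh_j/N_j,\qquad\E[\omega_jG_j/n_j]\le Cg_j/N_j .
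\]
Together with \eqref{eq:U}, the first of these yields
\begin{equation}\label{eq:UQ}
\E[\omega_j(\Delta_{c_j}+Q_j)]\le C\big(\min\{2^{-j},\theta_j\}+\theta_jh_j/N_j\big).
\end{equation}

\textbf{4) Conclusion.} By \eqref{eq:det} and \eqref{eq:harmonic},
\[
\min\{2^{-j},\theta_j\}\le\min\{2^{-j},g_j/h_j\}\le2\psi(N_j),\qquad\theta_jh_j/N_j\le g_j/N_j=\psi(N_j).
\]
Since $\bar r_j\le\Delta_{c_j}+Q_j+G_j/n_j$, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:slot}}

Let $\mathcal E_j$ be the event that epoch $j$ meets $[t,2t)$. Then $\max_{t\le\tau<2t}r_\tau\le\sum_j\bar r_j\mathbf 1(\mathcal E_j)$. The two monotonicity properties in Lemma~\ref{lem:profile} give
\begin{equation}\label{eq:compare}
\psi(N_j)\le\psi(t)\max\{1,t/N_j\}.
\end{equation}
Epoch $j$ ends by slot $C\sum_{i\le j}n_i\le Cn_j$, so $\mathcal E_j$ implies $t\le Cn_j$.

For $j=0$ we have $n_0\le3N_0$, so $\mathcal E_0$ is empty unless $t\le CN_0$. In that case Lemma~\ref{lem:epoch} and \eqref{eq:compare} give $\E\bar r_0\le C\psi(t)$.

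For $j\ge1$, epoch $j$ starts after slot $n_{j-1}\ge n_j/(2\Lambda)$. Thus $ct\le n_j\le Ct$ on $\mathcal E_j$, and hence $\omega_j\ge c\max\{(t/N_j)^2,N_j/t\}$ there. Lemma~\ref{lem:epoch} and \eqref{eq:compare} give
\[
\E[\bar r_j\mathbf 1(\mathcal E_j)]\le C\psi(N_j)\min\Big\{\frac{N_j^2}{t^2},\frac t{N_j}\Big\}\le C\psi(t)\min\Big\{\frac{N_j}t,\frac t{N_j}\Big\}.
\]
Since $N_{j+1}\ge2N_j$, the last minima sum to at most 4.\qed

\section{PacedKO under Observed Load}\label{app:aware}

\subsection{Proof of Theorem~\ref{thm:aware}}

Condition on the load sequence. The set of arms that complete their early pulls in epoch $j$ is then determined by $\mathcal G_j$. The score of such an arm is a binomial frequency based on at least $s_{j,k}$ trials, so it satisfies \eqref{eq:score} with $q=s_{j,k}$. The knockout is unchanged, and epoch $j$ still lasts between $n_j$ and $Cn_j$ slots.

Hence all arguments of Appendix~\ref{app:slot} apply, provided $r_t$ is replaced by zero in the slots of early pulls. Their constants do not depend on the load. The early pulls of epoch $j$ have total gap at most $2G_j$, and they occur in slots $t$ with $t-1\ge n_j\ge\max\{K,4^j\}$.

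\textbf{1) Arbitrary sequences.} By the proof of Theorem~\ref{thm:main}, the pulls that are not early cost at most $C\Phi_T(L)$. An early pull of epoch $j$ in a slot $t\le T$ has load
\[
L_t\le\frac{2W_{t-1}}{t-1}\le\frac{2\Phi_T(L)}{\sqrt{Kn_j}} .
\]
By \eqref{eq:moments} and Lemma~\ref{lem:profile}, the early pulls cost at most
\[
\frac{4\Phi_T(L)}{\sqrt K}\sum_j\E\frac{G_j}{\sqrt{n_j}}\le\frac{C\Phi_T(L)}{\sqrt K}\sum_j\sqrt{N_j}\,\psi(N_j)\le C\Phi_T(L).
\]

\textbf{2) I.i.d.\ loads.} We may assume $\bar L=\E L_1>0$. Here $O(\cdot)$ hides constants that depend on the instance, the load distribution and $l$. There are three kinds of pulls.

\emph{Incumbent and knockout pulls.} We include the reference item here. Since $L_t\le1$ and $n_j\le N_j\omega_j$, \eqref{eq:UQ} bounds their cost in epoch $j$ by
\[
C\,\E[n_j(\Delta_{c_j}+Q_j)]\le CN_j\theta_j .
\]
We have $N_j\le K4^j$ and $\theta_j\le16^{-j}\sum_{k:\Delta_k>0}\Delta_k^{-3}$. So the total over all epochs is finite.

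\emph{Early pulls.} The threshold $b_t\le l$ and the arm next in line are determined before slot $t$, and $L_t$ is independent of the past. Given the past and that an early pull occurs, its load thus has mean at most $\E[L_1\mid L_1\le l]$. Only epochs $j\le\log_4T$ have early pulls by slot $T$, and $\E G_j\le Cg_j\le C\sum_{k:\Delta_k>0}1/\Delta_k$. This gives the logarithmic term.

\emph{Remaining test pulls.} Let $\mathcal B_j$ be the event that some suboptimal arm does not complete its early pulls in epoch $j$. The cost in that epoch is at most $\E[G_j\mathbf 1(\mathcal B_j)]$. Let $p=\P\{L_1\le\min\{l,\bar L\}\}>0$. The waiting period starts at a stopping time and lasts at least $4^j$ slots. By Hoeffding's inequality, both of the following hold outside an event of probability $O(4^{-j})$:
\begin{itemize}
\item $2W_n/n\ge\bar L$ for all $n\ge4^j$;
\item at least $p4^j/2$ slots of the waiting period have load at most $\min\{l,\bar L\}$.
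\end{itemize}
These slots are then cheap. As arms are served in increasing order of quota, $\mathcal B_j$ further requires
\[
K\max_{k:\Delta_k>0}\lceil s_{j,k}\rceil>p4^j/2 .
\]
By Lemma~\ref{lem:track}, the left side has mean $O(1)$. Markov's inequality gives $\P\{\mathcal B_j\}=O(4^{-j})$. Since $\|G_j\|_2=O(1)$, we get $\E[G_j\mathbf 1(\mathcal B_j)]=O(2^{-j})$, which is summable.\qed

\section{Linearly Related Arms}\label{app:linear}

\subsection{Proof of Proposition~\ref{prop:linear}}

\textbf{1) Upper bound.} Assume $\vartheta\ne0$, since otherwise there is no regret. In slots of zero load, play the two coordinate vectors alternately, and let $\hat\vartheta$ be the vector of their empirical means. In the other slots $t\ge5$, play $\hat\vartheta/|\hat\vartheta|$. Each coordinate then has at least $t/8$ samples, so $\E|\hat\vartheta-\vartheta|^2\le16/t$. The gap of the played arm is
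\[
\frac{|\vartheta|}2\Big|\frac{\hat\vartheta}{|\hat\vartheta|}-\frac\vartheta{|\vartheta|}\Big|^2\le\min\Big\{2|\vartheta|,\ \frac{2|\hat\vartheta-\vartheta|^2}{|\vartheta|}\Big\}.
\]
The first four slots cost at most $8|\vartheta|$. The others cost at most
\[
\int_0^\infty t^{-1/2}\min\Big\{2|\vartheta|,\frac{32}{t|\vartheta|}\Big\}dt=32 .
\]

\textbf{2) Lower bound.} We use Theorem 2.1 of \citet{rt10} in dimension two. It states that if $\vartheta$ is drawn from $\mathcal N(0,I/2)$, then the unweighted Bayes regret $J(n)$ of any policy over $n\ge4$ slots is at least $c\sqrt n$.

A load-blind policy acts identically under the two loads, whose sum is $t^{-1/2}$. Summation by parts shows that its two Bayes regrets add up to
\[
\sum_{t=1}^T\frac{J(t)-J(t-1)}{\sqrt t}\ge\sum_{n=4}^{T-1}J(n)\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Big)\ge c\log T .
\]
One of the two is at least half of this. Since $\E(1+|\vartheta|)\le2$ under the prior, some $\vartheta$ has regret at least $c(1+|\vartheta|)\log T$ under that load.\qed

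\end{document}
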